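# Kendall's tau and Spearman's rho for zero-inflated data: the exact attainable region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which pairs of Kendall's tau and Spearman's rho can occur when two variables have prescribed probabilities of being zero. The boundary is traced by two explicit parametric families and has a closed form under heavy zero inflation. In general it is not generated by the extremal copulas of the continuous case. When complete count margins are prescribed, deciding attainability is NP-complete.

## 1. Introduction

Kendall's tau ($\tau$) and Spearman's rho ($\rho$) are often reported together, and each restricts the other. For continuous variables, this was quantified by Daniels (1950) and Durbin and Stuart (1951), and the exact $\tau$–$\rho$ region was found by Schreyer et al. (2017). The regions of the other pairs of classical concordance measures are now also known for continuous margins; see Ansari et al. (2026).

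These results say little about zero-inflated data, for which both coefficients may be confined to short intervals. Separate bounds were derived for $\tau$ by Denuit and Mesfioui (2017) and Perrone et al. (2023), and for $\rho$ by Arends et al. (2025a,b). The last two papers pose the problem of extending the result of Schreyer et al. to zero-inflated data. They point to Arends and Perrone (2025) for a partial investigation.

In this paper, we solve this problem for all zero probabilities. The main difficulty is that both variables have ties. The probability of a joint zero is then free to vary, and it produces extremal distributions that cannot be obtained from those of the continuous case. The resulting bounds are also the best possible for count data with given zero probabilities. We further show that, unless P = NP, no efficiently checkable description exists once the entire count margins are fixed.

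Section 2 introduces the notation. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The main proofs are given in the supplementary material.

## 2. Background and notation

Let $(X_i,Y_i)$ be independent copies of a nonnegative pair $(X,Y)$, and let $T_{ij}=\operatorname{sgn}(X_i-X_j)\operatorname{sgn}(Y_i-Y_j)$. Then
$$\tau=E[T_{12}],\qquad \rho=3E[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(Y_1-Y_3)].$$
Write $p_1=P(X=0)<1$, $p_2=P(Y=0)<1$, $\alpha=1-p_1$ and $\beta=1-p_2$. The probabilities $p_{ab}=P(\mathbb 1(X>0)=a,\mathbb 1(Y>0)=b)$ are determined by $m=p_{11}$:
$$p_{10}=\alpha-m,\quad p_{01}=\beta-m,\quad p_{00}=1-\alpha-\beta+m,\qquad m_0\le m\le\min\{\alpha,\beta\},$$
where $m_0=\max\{0,\alpha+\beta-1\}$.

We denote by $\Omega(p_1,p_2)$ the set of attainable pairs $(\tau,\rho)$. Breaking ties at random, independently in the two coordinates, changes neither coefficient. To determine $\Omega(p_1,p_2)$, we may therefore assume that the margins are continuous away from zero.

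Both coefficients increase in the concordance order (Mesfioui and Tajar, 2005). The range of $\tau$ is $[\tau_{\min},\tau_{\max}]$, with $\tau_{\min}=m_0^2-2\alpha\beta$ and $\tau_{\max}=1-\max\{p_1,p_2\}^2$ (Denuit and Mesfioui, 2017).

We next recall the theorem of Schreyer et al. (2017). Let $M$ and $W$ be the Fréchet–Hoeffding copulas. Among copulas with $\tau=s$, the largest value $\Psi(s)$ of $\rho$ is attained by a copula $C_s$. Here $C_1=M$. For $s<1$, $C_s$ is an ordinal sum of copies of $W$, with $k$ blocks of length $x$ and one of length $y=1-kx\in[0,x]$, where
$$s=1-2(kx^2+y^2),\qquad \Psi(s)=1-2(kx^3+y^3).$$
In particular, $\Psi$ is continuous, with slope $\frac32(x+y)\le\frac32$.

Following Pimentel et al. (2015) and Arends et al. (2025a), we separate zero from positive observations. Let $E_+$ denote expectation given $X,Y>0$. Under this condition, let $C$ be the copula of $(X,Y)$, and let $A,B$ be the ranks of $X,Y$, scaled to be uniform on $[-1,1]$. Define
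$$\xi(x)=E[\operatorname{sgn}(x-X)\mathbb 1(X>0,Y=0)],\qquad \sigma(y)=E[\operatorname{sgn}(y-Y)\mathbb 1(X=0,Y>0)].$$
These functions are nondecreasing, with $|\xi|\le p_{10}$ and $|\sigma|\le p_{01}$. Any such step functions of the ranks can be realized by placing the observations with one zero at the jumps or at the two ends. We abbreviate $\xi=\xi(X)$ and $\sigma=\sigma(Y)$.

**Lemma 1.** *We have*
$$\tau=m^2\tau(C)+2mE_+[\xi+\sigma]+2(m-\alpha\beta),\tag{1}$$
$$\rho=3mE_+[(1+mA+\xi)(1+mB+\sigma)]-3\alpha\beta,\tag{2}$$
$$D:=3\tau-2\rho=E[T_{12}T_{23}T_{31}].\tag{3}$$

*Proof.* Eq. (1) follows by conditioning on the zero patterns, since $p_{00}p_{11}-p_{10}p_{01}=m-\alpha\beta$.

The function $x\mapsto E\operatorname{sgn}(x-X)+\alpha$ has mean $\alpha$, vanishes at zero, and equals $1+mA+\xi$ on positive pairs. Since $\rho$ is three times its covariance with the analogous function of $Y$, Eq. (2) follows.

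Finally, the signs $s_{ij}=\operatorname{sgn}(x_i-x_j)$ satisfy $s_{12}+s_{23}+s_{31}=-s_{12}s_{23}s_{31}$, with or without ties. Multiplying these identities for $X$ and $Y$ and taking expectations gives Eq. (3). ∎

Eq. (3) is the classical identity behind Daniels' inequality. Its integrand vanishes on triples containing a tie, so that
$$|D|\le N(m):=3m^2-2m^3+6mp_{10}p_{01}.\tag{4}$$
The function $N$ is nondecreasing, because $N'(m)=6(mp_{00}+p_{10}p_{01})$.

## 3. Exact region and attainable bounds

### 3.1. The region for given zero probabilities

We define two families of distributions. Their parameters $\theta=(m,a,b,g,h,s)$ satisfy
$$m_0\le m\le\min\{\alpha,\beta\},\quad a,b\ge0,\quad c:=m-a-b\ge0,\quad 0\le g\le p_{01},\quad 0\le h\le p_{10},\quad |s|\le1.$$

- In the **upper family**, $b=0$ and $C$ is the ordinal sum of $W$ and $C_s$, with probability masses $a$ and $c$. On the first block, $\xi=p_{10}-2h$ and $\sigma=p_{01}-2g$. Elsewhere, $\xi=p_{10}$ and $\sigma=p_{01}$.
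- In the **lower family**, the copula of $(X,-Y)$ given $X,Y>0$ is the ordinal sum of $W$, $C_s$ and $W$, with masses $a$, $c$ and $b$. We set $\sigma=-p_{01}+2g$ on the first block and $\sigma=-p_{01}$ elsewhere. Likewise, $\xi=-p_{10}+2h$ on the last block and $\xi=-p_{10}$ elsewhere.

By Lemma 1, the coefficients of the upper ($+$) and lower ($-$) families are
$$\tau^\pm(\theta)=2(m-\alpha\beta)\pm\bigl[m^2+2m(p_{10}+p_{01})-I^\pm-c^2(1-s)\bigr],$$
$$\rho^\pm(\theta)=3(m-\alpha\beta+mp_{10}p_{01})\pm\bigl[m^3+3m(p_{10}+p_{01})-J^\pm-c^3(1-\Psi(s))\bigr],$$
where
$$\begin{aligned}
I^+&=2a^2+4a(g+h), & J^+&=2a^3+6ag(p_1+a)+6ah(p_2+a)+12a(gp_{10}+hp_{01}-gh),\\
I^-&=2a^2+2b^2+4ag+4bh, & J^-&=2a^3+2b^3+6ag(p_1+a)+6bh(p_2+b).
\end{aligned}$$

**Theorem 1.** *For all $p_1,p_2\in[0,1)$,*
$$\Omega(p_1,p_2)=\{(t,r):\ \tau_{\min}\le t\le\tau_{\max},\ \ \underline\rho(t)\le r\le\overline\rho(t)\},$$
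*where*
$$\overline\rho(t)=\max\{\rho^+(\theta):\tau^+(\theta)=t\},\qquad \underline\rho(t)=\min\{\rho^-(\theta):\tau^-(\theta)=t\}.$$

*Proof.* See Section S.1. ∎

### 3.2. Closed-form bounds

Theorem 1 expresses each boundary as an optimization over at most six real parameters. Under heavy zero inflation, it can be solved explicitly. Assume without loss of generality that $p_1\le p_2$, and let
$$\begin{aligned}
\tau_0(m)&=3m^2+2m(1-\alpha-\beta)-2\alpha\beta,\\
\tau_1(m)&=m^2+2m(p_1+\beta)-2\alpha\beta,\\
\tau_2(m)&=5m^2+2m(1-\alpha-\beta)-2\alpha\beta,\\
\tilde N(m)&=3m^2-2m^3-6m(\alpha-m)(\beta-m).
\end{aligned}$$
The functions $\tau_i$ are increasing on $[m_0,\beta]$. If $\alpha+\beta\le1$, then $\tau_1$ and $\tau_2$ have the same range, and we set
$$\Gamma(t)=\begin{cases}\max\{N(\tau_1^{-1}(t)),\ \tilde N(\tau_2^{-1}(t))\},& t\le\tau_1(\beta),\\ N(\beta),& t\ge\tau_1(\beta).\end{cases}$$

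**Proposition 1.** *Let $p_1\le p_2$. If $p_2\ge1/2$, then*
$$\overline\rho(t)=\begin{cases}
\frac12\bigl(3t+N(\tau_0^{-1}(t))\bigr),& t\le\tau_0(\beta),\\
\frac12\bigl(3t+N(\beta)\bigr),& \tau_0(\beta)\le t\le 2p_2\beta-\beta^2,\\
3p_2\beta+\beta^3\,\Psi\bigl((t-2p_2\beta)/\beta^2\bigr),& t\ge 2p_2\beta-\beta^2.
\end{cases}$$
*The first two cases hold for every $p_2$. If $p_1\ge2/3$, then $\underline\rho(t)=\frac12(3t-\Gamma(t))$.*

*Proof.* See Section S.2. ∎

### 3.3. The region for given count margins

Let $\Omega(F,G)$ be the set of attainable pairs for count margins with probabilities $f_k,g_k$, where $f_0=p_1$ and $g_0=p_2$. Clearly $\Omega(F,G)\subseteq\Omega(p_1,p_2)$. Conversely, monotone discretization to the margins $F,G$ changes a product of signs only when it creates a tie. It therefore moves $\tau$ and $\rho/3$ by at most $\sum_{k\ge1}(f_k^2+g_k^2)$.

Hence $\Omega(p_1,p_2)$ is the closure of the set of pairs attained by count data with these zero probabilities. The exact region for one fixed pair of margins is much more complicated.

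**Theorem 2.** *Fix a rational $p\in(0,1)$. Given rationals $t,r$ and a finite list of rational probabilities defining a count distribution $F$ with $f_0=p$, it is NP-complete to decide whether $(t,r)\in\Omega(F,F)$. Moreover, for every $n$ there is such an $F$ on $\{0,\dots,5n\}$ for which a supporting line meets $\Omega(F,F)$ in exactly $2^n$ points.*

*Proof.* See Section S.3. ∎

## 4. Example and empirical application

### 4.1. The continuous extremal copulas do not suffice

The separate bounds on $\tau$ and $\rho$ are obtained by inserting the margins into $M$ and $W$. One might expect the joint bounds to follow by inserting them into the extremal copulas of Schreyer et al. (2017). This fails, even if arbitrary block lengths are allowed.

Take $p_1=p_2=1/2$. The lower extremal copulas of the continuous case consist of increasing segments in squares along the anti-diagonal. At most one of these squares meets $(1/2,1)^2$, so the positive pairs are comonotone. Section S.2 shows that all such distributions satisfy $D\le\Gamma(\tau)$. At $\tau=-1/4$, this gives
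$$\rho\ge-\tfrac38-\tfrac12N\bigl(\tfrac{\sqrt5}{2}-1\bigr)=-0.4459\ldots$$
However, the lower family with $m=1/8$, $a=b=1/16$ and $g=h=3/8$ has $\tau=-1/4$ and $\rho=-457/1024=-0.4462\ldots$

### 4.2. Case study

For homeowner and motor insurance claim counts, Arends et al. (2025a) report zero probabilities $0.91$ and $0.94$, and $\rho=0.0031$. We treat these as population values. The continuous region only gives $-0.34<\tau<0.34$, and the zero probabilities alone give $-0.0108\le\tau\le0.1164$. Proposition 1 gives
$$0.0019<\tau<0.0022.$$
For these data, Spearman's rho and the two zero probabilities nearly determine Kendall's tau.

## 5. Conclusion

We determined the exact $\tau$–$\rho$ region for arbitrary zero probabilities and gave it in closed form when both are at least $2/3$. For fixed count margins, the region lies within an explicit distance of this one, but exact membership is NP-complete. Our reduction uses probabilities written in binary. Whether a pseudo-polynomial algorithm exists remains open.

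# Supplementary material

## S.1. Proof of Theorem 1

We treat both boundaries at once by maximizing $\rho$ for fixed $\tau=t$. For the upper boundary we work with $(X,Y)$ and set $\varepsilon=-1$. For the lower boundary we work with $(X,-Y)$ and set $\varepsilon=1$. We first show that the positive pairs can be arranged in an ordinal sum of copies of $W$, and then locate the observations with one zero.

### S.1.1. Configurations and optimality conditions

Represent the distribution by a copula on the unit square. The event $X=0$ is the left strip of width $p_1$. The event $Y=0$ is a horizontal strip of height $p_2$, at the bottom if $\varepsilon=-1$ and at the top if $\varepsilon=1$. Distances are measured in mid-ranks, so a point of a strip is placed on the centre line of that strip. Then $\rho$ is $12$ times the covariance of the coordinates.

Reflection in the diagonal ($\varepsilon=-1$) or anti-diagonal ($\varepsilon=1$) exchanges the roles of the strips and preserves concordance. This is what "by symmetry" means below.

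A *configuration* consists of finitely many pieces $x$, with masses $w_x>0$, of the following kinds:

- *blocks*, which are segments of slope $-1$ outside both strips;
- *01-pieces*, which have $X=0<Y$ and occupy an interval of the vertical axis;
- *10-pieces*, which have $Y=0<X$ and occupy an interval of the horizontal axis;
- the piece $o=\{X=Y=0\}$, if $p_{00}>0$.

Outside the strips, the intervals occupied by the pieces partition each axis. The concordance sign $T_{xy}$ between two pieces is constant. It is zero for pieces in a common strip, and $T_{xx}=-1$ for a block. By Eq. (3),
$$\tau=\sum_{x,y}w_xw_yT_{xy},\qquad D=\sum_{x,y,z}w_xw_yw_zT_{xy}T_{yz}T_{zx}.$$
Let
$$d_{xy}=\tfrac12\sum_jw_j(1-T_{xj}T_{yj}).$$
For two blocks, this is the mass of the pieces $j$ with $T_{xj}\ne T_{yj}$.

We vary the masses while keeping both orders of the pieces. A direction $\delta$ is *admissible* if it preserves the total mass and the mass of each strip. Its *slope* is the derivative of $\tau$ along $\delta$. We write $e_x$ for the unit vector of piece $x$.

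The following reduction adapts an argument of Schreyer et al. (2017).

**Lemma S.1.** *Suppose that a configuration has three 01-pieces, three 10-pieces, or three pairwise discordant blocks. Then their masses can be redistributed so that one of them vanishes, $\tau$ is unchanged, and $\rho$ does not decrease.*

*Proof.* Choose an admissible $\delta\ne0$ of slope zero supported on the three pieces. On these pieces $T$ is constant, equal to $0$ or $-1$. Along the line $w+u\delta$, $\tau$ is therefore constant and $D$ has no cubic term. Its quadratic coefficient is $0$ or $-3\sum_jw_j(\sum_x\delta_xT_{xj})^2$. Thus $D$ is concave, and it is minimized at an endpoint of the feasible segment. ∎

Fix $n$ and a value $t$ attained with at most $n$ blocks. By Lemma S.1 and compactness, $\rho$ has a maximizer among configurations with at most $n$ blocks and $\tau=t$. We call a maximizer with the fewest pieces *extremal*. It contains none of the triples in Lemma S.1.

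In an extremal configuration, two 01-pieces are separated by a block, since otherwise they could be merged. A transfer of mass between them thus has nonzero slope, and the same holds for 10-pieces.

Similarly, two discordant blocks $x,y$ satisfy $d_{xy}>0$. Along $e_y-e_x$, $\tau$ is affine and $D$ has quadratic coefficient $-12d_{xy}<0$. Optimality forces this direction to have nonzero slope as well.

Whenever an admissible direction of nonzero slope exists, there is a Lagrange multiplier $\lambda$ for
$$L=6\lambda\tau-2\rho=D-3(1-2\lambda)\tau.$$
The second derivative of $L$ is $12H$, where
$$H(\delta,\eta)=\sum_{x,y}\delta_x\eta_yT_{xy}(\lambda-d_{xy}).$$
The first- and second-order necessary conditions for admissible directions are as follows.

**(O1)** $L$ is stationary in every admissible direction.

**(O2)** $H(\delta,\delta)\ge0$ if $\delta$ has slope zero. In particular, $H$ is not negative definite on any plane.

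**(O3)** If $\delta,\eta$ have nonzero slopes of the same sign and $H(\delta,\delta),H(\eta,\eta)\le0$, then $H(\delta,\eta)\le0$.

Here (O3) is (O2) applied to $\delta-u\eta$ for a suitable $u>0$.

We also use *slides*. A small mass $e$ is cut from the end of a piece and moved, parallel to one axis, past some consecutive pieces. Let $\ell_j$ be its distance, along the other axis, from the centre of a passed piece $j$. Creating a discordance with $j$ changes $\tau$ by $-4ew_j$ and $\rho$ by $-12ew_j\ell_j$. Removing one has the opposite effect. To first order, $L$ therefore changes by $24e$ times the *cost*
$$\sum_j\pm\,w_j(\ell_j-\lambda),\tag{S.1}$$
with a plus sign where a discordance is created.

**(O4)** The cost is nonnegative if the moved mass comes from a 01- or 10-piece, or if it forms a new block discordant with two mutually discordant blocks.

Indeed, after a small slide of negative cost, we could restore $\tau$ along a direction of nonzero slope. By (O1), this would give a larger $\rho$. Lemma S.1 would then remove any excess block, contradicting optimality.

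### S.1.2. The arrangement of the blocks

**Lemma S.2.** *The blocks of an extremal configuration are pairwise concordant.*

*Proof.* Join two blocks by an edge if they are discordant. This graph has no triangle. Suppose that it has an edge, so that $\lambda$ is defined.

*Step 1: discordant blocks are adjacent on one of the axes.* Let $x$ lie to the upper left of $y$. Suppose that their horizontal gap has length $\Delta>0$ and that a nonempty set $S$ of pieces lies between them vertically. As there is no triangle, each piece of $S$ lies left of $x$ or right of $y$.

Slide mass from the lower end of $x$ down past $S$, or from the upper end of $y$ up past $S$. By Eq. (S.1), the two costs sum to $-\Delta\sum_{j\in S}w_j<0$. This contradicts (O4).

Since there is no triangle, the neighbours of a block lie all to its lower right or all to its upper left. A block therefore has at most two neighbours, one adjacent horizontally and one vertically. There is no cycle of length four, since at most two of its four edges could join adjacent blocks.

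*Step 2: each component has at most three blocks.* Let $q$ have a horizontally adjacent neighbour $x$ and a different, vertically adjacent neighbour $y$. Then $d_1=d_{qx}$ is the mass lying vertically between $q$ and $x$, and $d_2=d_{qy}$ is the mass lying horizontally between $q$ and $y$. A piece counted in both would be a third neighbour of $q$, so $d_{xy}=d_1+d_2$.

Sliding mass from $q$ horizontally past $x$ costs $w_x(\lambda-d_1-w_x/2)$. Hence $\lambda>d_1$ by (O4), and likewise $\lambda>d_2$. For $\delta_1=e_x-e_q$ and $\delta_2=e_y-e_q$, we have
$$H(\delta_i,\delta_i)=-2d_i,\qquad H(\delta_1,\delta_2)=2(\lambda-d_1-d_2).$$
If $\lambda\le d_1+d_2$, then $|\lambda-d_1-d_2|<\min\{d_1,d_2\}$, and $H$ is negative definite on this plane. By (O2) and (O3), we conclude that
$$\lambda>d_1+d_2,\quad\text{and }\delta_1,\delta_2\text{ have slopes of opposite signs}.\tag{S.2}$$

Next, let $x,y$ be any discordant blocks, and let $k$ be a block concordant with both. Let $\nu_x$ be the mass of the pieces $j$ for which $T_{xj}$ differs from both $T_{yj}$ and $T_{kj}$. Define $\nu_y,\nu_k$ in the same way, and set $\nu=\nu_x+\nu_y+\nu_k$. For $\delta=u(e_y-e_x)+v(e_k-e_x)$,
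$$H(\delta,\delta)=-2\bigl[\nu_xu^2+\nu_y(u+v)^2+(2\lambda-\nu)v^2\bigr].$$
Since $\nu_x+\nu_y=d_{xy}>0$, (O2) gives
$$\nu\ge2\lambda.\tag{S.3}$$

For an induced path $x,q,y,k$, the triple $x,q,k$ would satisfy $\nu\le d_{xq}+d_{qy}+d_{yk}<2\lambda$ by Eq. (S.2). Every nontrivial component is thus an edge or a path with three blocks. Note that a block outside a component lies to the lower left or to the upper right of the whole component.

*Step 3: no component is an edge.* By symmetry, let $q$ be to the upper left of $x$ and horizontally adjacent to it. As $d_{qx}>0$, a 01-piece $z$ lies between them vertically. Let $\ell$ be the horizontal distance from $z$ to their common boundary. Condition (O1) for $e_x-e_q$ gives $\ell=\lambda$. Sliding mass from $z$ down past $x$ then costs $-w_x^2/2$, contradicting (O4).

*Step 4: no component is a path $x,q,y$.* We use the notation of Eq. (S.2). We may assume that $q$ lies to the upper left of $x$ and $y$. For $\varepsilon=-1$, this follows by symmetry. For $\varepsilon=1$ and $q$ at the lower right, all pieces counted in $d_1$ and $d_2$ are discordant with $q$. Both slopes would then be positive, contrary to Eq. (S.2).

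From left to right, the order is $q,x,z',y$, where $z'$ is a 10-piece of mass $\gamma_2\ge0$. From bottom to top, it is $x,z,y,q$, where $z$ is a 01-piece of mass $\gamma_1\ge0$. Thus $d_1=w_y+\gamma_1$ and $d_2=w_x+\gamma_2$.

Let $u^*$ be the horizontal boundary between $q$ and $x$, and let $v^*$ be the vertical boundary between $y$ and $q$. Let $\ell_1=u^*-p_1/2$, and let $\ell_2$ be the distance from $v^*$ to the centre line of the horizontal strip. The directions $\delta_1,\delta_2$ are slides, with costs
$$\begin{aligned}
K_1&=w_y(\lambda-d_2-w_y/2)-\gamma_1(\lambda-\ell_1),\\
K_2&=w_x(\lambda-d_1-w_x/2)-\varepsilon\gamma_2(\lambda-\ell_2).
\end{aligned}$$
Both vanish by (O1). Eq. (S.2) gives $\lambda-d_2-w_y/2>\gamma_1$ and $\lambda-d_1-w_x/2>\gamma_2$. Therefore
$$\gamma_1,\gamma_2>0,\qquad \lambda-\ell_1>w_y,\qquad \varepsilon(\lambda-\ell_2)>0.\tag{S.4}$$

Consider an admissible direction $\delta$ that fixes $w_x,w_y$, and denote derivatives along it by a dot. Since $\varepsilon\ell_2+v^*$ is constant,
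$$\begin{aligned}
\tfrac12H(\delta_1,\delta)=\dot K_1&=-w_y\dot\gamma_2-(\lambda-\ell_1)\dot\gamma_1+\gamma_1\dot u^*,\\
\tfrac12H(\delta_2,\delta)=\dot K_2&=-w_x\dot\gamma_1-\varepsilon(\lambda-\ell_2)\dot\gamma_2-\gamma_2\dot v^*.
\end{aligned}$$
Both are positive if
$$\dot\gamma_1,\dot\gamma_2\le0,\qquad \dot\gamma_1+\dot\gamma_2<0,\qquad \dot u^*\ge0\ge\dot v^*.\tag{S.5}$$
As $\delta_1,\delta_2$ have opposite slopes, (O3) excludes every such $\delta$ with nonzero slope and $H(\delta,\delta)\le0$. We now find one.

A transfer from $z$ to another 01-piece, or from $z'$ to another 10-piece, would be such a direction. Hence there are no other such pieces, and $\gamma_1=p_{01}$, $\gamma_2=p_{10}$.

Suppose that the blocks to the lower left of the component have total mass $\omega>0$, and let $k$ be one of them. The triple $x,q,k$ satisfies
$$\nu\le\omega+w_q+w_x+w_y+p_{01}\le\ell_1+d_1+d_2<2\lambda,$$
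contrary to Eq. (S.3). Hence there are no such blocks, and $\ell_1=p_1/2+w_q$.

Sliding mass from $z$ up past $y$ and $q$ gives, by (O4),
$$w_y(\ell_1+d_2+w_y/2-\lambda)+w_q(\ell_1-w_q/2-\lambda)\ge0.$$
The second term is less than $-w_qw_y$ by Eq. (S.4), so $\lambda<p_1/2+d_2+w_y/2$. With Eq. (S.2), this yields $p_{01}<p_1/2$, and hence $p_{00}>0$.

The direction $\delta=e_o+e_q-e_z-e_{z'}$, which changes the probability of a joint zero, is therefore admissible. It satisfies Eq. (S.5). The nonzero signs on its support are $T_{qq}=-1$, $T_{qz}=1$, $T_{qz'}=T_{zz'}=\varepsilon$ and $T_{oq}=-\varepsilon$. The definition of $d$ gives
$$d_{qz}=\ell_1+w_y,\qquad d_{qz'}=\ell_2+\varepsilon w_x,\qquad \varepsilon(d_{oq}-d_{zz'})=-(w_x+w_y).$$
Consequently, by Eq. (S.4),
$$H(\delta,\delta)=-\lambda-2(\lambda-\ell_1)-2\varepsilon(\lambda-\ell_2)<0.$$
By (O2), $\delta$ has nonzero slope. This is the required contradiction. ∎

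### S.1.3. Existence of a finite maximizer

We now maximize over all distributions. With the strips fixed, $\tau$ and $\rho$ are continuous functions of the copula, because their integrands are discontinuous only on null sets. The maximum $\rho^*$ at $\tau=t$ is thus attained.

If $t$ is the largest possible value, the comonotone distribution is a maximizer. It belongs to the relevant family, with $a=b=0$ and $s=1$. Assume from now on that $t$ is smaller. Then $\rho^*<\rho_{\max}$, since only the comonotone distribution maximizes the covariance of the mid-ranks.

Shuffles with segments of slope $-1$ are dense among copulas (Nelsen, 2006, Section 3.2.3, after reflection). Hence there are configurations with $(\tau,\rho)\to(t,\rho^*)$. Replace each by an extremal configuration with the same $\tau$ and no smaller $\rho$.

By Lemma S.2, its blocks form an increasing chain. The at most four 01- and 10-pieces divide this chain into at most five *runs* of consecutive blocks. By Lemma 1, a run of mass $\omega$ and normalized copula $C'$ contributes $\omega^2\tau(C')$ to $\tau$ and $\omega^3\rho(C')$ to $\rho$. All other terms are polynomials in the masses of the runs and of the remaining pieces.

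Pass to a subsequence along which the arrangement is fixed and these masses and the values $\tau(C')$ converge. In the limit, fill each run with the corresponding copula $C_s$. By continuity of $\Psi$, the resulting distribution is a maximizer.

No run of positive mass is filled with $M$. Otherwise, reversing a segment of mass $e$ in it would lower $\tau$ by $2e^2$ and $\rho$ by $2e^3$. Mixing with the comonotone distribution restores $\tau=t$ at some weight $\kappa$. Since this mixing changes $\tau$ by at most $4\kappa$, we have $\kappa\ge e^2/2$. It raises $\rho$ by at least $\kappa(\rho_{\max}-\rho^*)$, which exceeds $2e^3$ for small $e$.

Some configuration therefore maximizes $\rho$ among all distributions with $\tau=t$. We fix one with the fewest pieces. It is extremal, so its blocks form an increasing chain.

### S.1.4. The position of the zeros

We first show that a block lying below some 01-piece lies immediately below a 01-piece. Otherwise, blocks of total mass $\omega>0$ lie between such a block $x$ and the first 01-piece $z$ above it.

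Slide mass $e$ from $z$ down past these blocks, and mass $e'$ from the top of $x$ up past them. Then $\tau$ changes by $4(e\omega-e'\omega+ee')$, which vanishes for $e'=e\omega/(\omega-e)$. The change in $\rho$ is
$$12e\omega(u-p_1/2)+O(e^2),$$
where $u\ge p_1>0$ is the left end of $x$. This is positive for small $e$, a contradiction. The symmetric statement holds for 10-pieces.

As there are at most two 01-pieces, at most two blocks lie below one. Suppose that two do, so that the vertical order begins with $x,z_1,y,z_2$. Let $\kappa\ge0$ be the mass of the 10-piece $z'$ between $x$ and $y$, and let $\kappa_0\ge0$ be that of the 10-piece left of $x$.

The direction $\delta=e_{z_2}-e_{z_1}$ has slope $-4w_y$, satisfies $H(\delta,\delta)=0$, and has cost
$$w_y\,(p_1/2+\kappa_0+w_x+\kappa+w_y/2-\lambda)=0.\tag{S.6}$$
The pieces distinguishing $x$ from $y$ form the set $S=\{x,y,z_1,z'\}$. Hence
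$$\mu:=2\lambda-d_{xy}=p_{00}+w_{z_2}+2\kappa_0+w_x+\kappa>0.$$

Let $\eta=e_y-e_x$. Its slope is $-4\Sigma$, where $\Sigma=-\sum_{j\in S}w_jT_{yj}$. We have $H(\eta,\eta)=-2\mu$, and differentiating the cost in Eq. (S.6) gives $H(\delta,\eta)=-w_y$. Applying (O2) to $\eta-(\Sigma/w_y)\delta$ yields $\Sigma\ge\mu$.

On the other hand, (O1) for $\eta$ reads
$$0=\sum_{j\in S}w_jT_{yj}\Bigl(\sum_{k\notin S}w_kT_{jk}T_{ky}-1+2\lambda\Bigr)=\sum_{j\in S}w_jT_{yj}(\mu-Z_j),$$
where $Z_j=\sum_{k\notin S}w_k(1-T_{jk}T_{ky})\ge0$. Since $Z_x=Z_y=0$, $T_{yz_1}=1$ and $T_{yz'}=-\varepsilon$, we obtain
$$\mu^2\le\mu\Sigma=-w_{z_1}Z_{z_1}+\varepsilon\kappa Z_{z'}\le\varepsilon\kappa Z_{z'}.\tag{S.7}$$
Thus $\varepsilon=1$ and $\kappa>0$.

If a 10-piece $z''$ lay right of $y$, then $\delta'=e_{z'}-e_{z''}$ would have negative slope, $H(\delta',\delta')=0$ and $H(\delta,\delta')=2w_y$. This contradicts (O3). By the symmetric statement above, $y$ is therefore the last block. It follows that
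$$Z_{z'}=p_{00}+\kappa_0+2w_{z_2}\le2(\mu-\kappa).$$
Eq. (S.7) now gives $\mu^2\le2\kappa(\mu-\kappa)\le\mu^2/2$, a contradiction.

### S.1.5. Completion of the proof

Only the first block can thus be discordant with a 01-piece. By symmetry, only the first block ($\varepsilon=-1$) or the last block ($\varepsilon=1$) can be discordant with a 10-piece. Replace the remaining run by the copula $C_s$ with the same Kendall's tau. This gives a maximizer in the required family, except possibly when $\varepsilon=1$ and there is a single block.

In that case, in the original coordinates, $C=M$ and $\xi,\sigma$ are constants. Lemma 1 gives
$$\tau=m^2+2m(\xi+\sigma)+2(m-\alpha\beta),\qquad D=3m^2-2m^3-6m\xi\sigma,\tag{S.8}$$
and $D$ is to be maximized. For fixed $\xi+\sigma$, $D$ is convex in $\xi$, so we may assume that $|\xi|=p_{10}$ or $|\sigma|=p_{01}$. If $\xi=-p_{10}$ or $\sigma=-p_{01}$, the distribution is in the lower family.

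Otherwise, taking $p_1\le p_2$ without loss of generality, we have $\xi+\sigma\ge p_{01}-p_{10}$, so $\tau\ge\tau_1(m)$. Start from $(\xi,\sigma)=(-p_{10},p_{01})$ and increase $m$ to $\beta$ while keeping this form. Then increase $\xi$ to $p_{10}$. This path stays in the lower family, covers $[\tau_1(m),\tau_{\max}]$, and has $D\ge N(m)$ throughout. By Eq. (4), it contains an optimal distribution. This proves the formulas for both boundaries.

Finally, let $\underline\rho(t)\le r\le\overline\rho(t)$, and realize all distributions with the same margins. Under mixing, $\rho$ is linear. Mixing the upper extremal distribution with the countermonotone one gives a distribution with $\rho=r$ and $\tau\le t$. Mixing the lower one with the comonotone one gives $\rho=r$ and $\tau\ge t$. A mixture of these two attains $(t,r)$. ∎

## S.2. Proof of Proposition 1

### S.2.1. Upper bound

Eq. (1) gives $\tau\ge\tau_0(m)$. The first two bounds follow from Eq. (4) and the monotonicity of $N$ and $\tau_0$. In the upper family, the first is attained at $a=m$, $g=p_{01}$, $h=p_{10}$. The second is attained at $a=m=\beta$, $0\le h\le p_{10}$.

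For the third, break the ties at $X=0$ at random and apply Lemma 1 with $p_1=0$. Let $\zeta=E_+[p_2-\xi]\ge0$. Since $1+\beta B\ge p_2$,
$$s:=\frac{t-2p_2\beta}{\beta^2}=\tau(C)-\frac{2\zeta}{\beta},\qquad \rho\le\beta^3\Psi(\tau(C))+3p_2\beta-3p_2\beta\zeta.$$
The slope bound gives $\Psi(\tau(C))\le\Psi(s)+3\zeta/\beta$, and the claim follows from $\beta\le p_2$. Equality holds for $m=\beta$ and $a=0$.

### S.2.2. Lower bound

First assume only that $\alpha+\beta\le1$ and $\beta\le\alpha\le3/5$. By Eq. (S.8), the choices $\xi=-p_{10}$, $\sigma=\pm p_{01}$ attain $(\tau,D)=(\tau_1(m),N(m))$ and $(\tau_2(m),\tilde N(m))$. Taking $m=\beta$ and varying $\xi$ attains the constant part of $\Gamma$. It remains to show that $D\le\Gamma(\tau)$.

The derivative $\tilde N'$ is concave, negative at $0$ and positive at $\beta$, and $\tilde N(0)=0$. Thus $\tilde N$ is increasing wherever it is positive, and $\Gamma$ is nondecreasing.

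Consider Eq. (S.8) with $\xi=-p_{10}$ and $\tau=t$ fixed. Eliminating $\sigma$ gives
$$D=3m^2-2m^3+3(\alpha-m)(t+2\alpha\beta-3m^2-2p_1m),\qquad \tau_1^{-1}(t)\le m\le\tau_2^{-1}(t).$$
The second derivative in $m$ is $42m+18-30\alpha\ge0$. The maximum is at an endpoint, so $D\le\Gamma(t)$ for these distributions.

For a general distribution, let $\Delta=m^2(1-\tau(C))$. Splitting Eq. (3) according to the zero patterns gives
$$\begin{aligned}
D&\le m^3+3m^2(p_{10}+p_{01})+3m^2p_{00}\tau(C)-6mE_+[\xi\sigma]\\
&=3m^2-2m^3-3p_{00}\Delta-6mE_+[\xi\sigma].
\end{aligned}$$
From $(\xi+p_{10})(\sigma+p_{01})\ge0$ and $p_{01}\le p_{10}$, we get $-\xi\sigma\le p_{10}(\xi+\sigma+p_{10})$. Also $-\xi\sigma\le p_{10}p_{01}$. Therefore
$$-E_+[\xi\sigma]\le p_{10}\sigma^*,\qquad \sigma^*=\min\{p_{01},\,E_+[\xi+\sigma]+p_{10}\}\in[-p_{01},p_{01}].$$
The distribution in Eq. (S.8) with constants $(-p_{10},\sigma^*)$ has Kendall's tau at most $\tau+\Delta$. Consequently,
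$$D\le\Gamma(\tau+\Delta)-3p_{00}\Delta.\tag{S.9}$$
The case $\Delta=0$ is the bound used in Section 4.1.

Now let $\alpha\le1/3$, so that $3p_{00}\ge1$. The two curves defining $\Gamma$ have slopes
$$\frac{3(mp_{00}+p_{10}p_{01})}{m+p_1+\beta}\qquad\text{and}\qquad\frac{3\bigl(mp_{00}+2m(p_{10}+p_{01})-p_{10}p_{01}\bigr)}{4m+p_{00}}.$$
The first is at most $1$, because its numerator is convex in $m$ and does not exceed the denominator at $m=0$ or $m=\beta$. The second is at most $1$, because $m\le1/3$ and $p_{10}+p_{01}\le2/3$. Hence $\Gamma(\tau+\Delta)\le\Gamma(\tau)+\Delta$, and Eq. (S.9) gives $D\le\Gamma(\tau)$. ∎

## S.3. Proof of Theorem 2

The tables with the given margins and $\rho=r$ form a rational polytope, on which $\tau$ is quadratic. By convexity of the polytope, $(t,r)$ is attainable exactly when it contains a table with $\tau\le t$ and a table with $\tau\ge t$. Deciding whether a rational quadratic inequality has a solution on a rational polytope is in NP (Vavasis, 1990). Our problem is therefore in NP.

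For hardness, we reduce from the NP-complete partition problem (Karp, 1972). Given positive integers $k_1,\dots,k_n$, it asks whether $\sum_i\pm k_i=0$ for some choice of signs. Let
$$K=\sum_ik_i,\qquad \lambda=\frac{1-p}{7n},\qquad a_i=\lambda\Bigl(\frac12+\frac{k_i}{4K}\Bigr),\qquad b_i=\lambda-a_i.$$
Let $F$ have mass $p$ at zero, followed by $n$ groups of five values. Group $i$ consists of a separating value of mass $5\lambda$ and a *quadruple* with masses $a_i,b_i,a_i,b_i$. We determine all tables with margins $F,F$ that maximize $\rho-3\lambda\tau$.

Take two discordant cells of positive mass, with mid-rank distances $\Delta u$ and $\Delta v$. Move mass from both to the other two corners of their rectangle. The derivative of $\rho$ is $12\Delta u\Delta v$. If $x<x'$ and $y<y'$ are the coordinates involved, the derivative of $\tau$ is
$$2E\bigl[(\operatorname{sgn}(x'-X)-\operatorname{sgn}(x-X))(\operatorname{sgn}(y'-Y)-\operatorname{sgn}(y-Y))\bigr]\le8\Delta v.$$
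At a maximizer, we must therefore have $\Delta u\le2\lambda$. The separating values then force $x$ and $x'$ to lie in the same quadruple.

Equal margins imply $P(X\le j<Y)=P(Y\le j<X)$. If these probabilities are positive, there are discordant cells whose $X$-values lie on opposite sides of $j+1/2$. They must thus vanish unless $j$ and $j+1$ belong to the same quadruple. A maximizer is therefore diagonal apart from one $4\times4$ table for each quadruple.

Let $\tau_i,\rho_i$ now denote the coefficients of the $i$th normalized table, and let $D_i=3\tau_i-2\rho_i$. Each quadruple has mass $2\lambda$, so
$$\rho-3\lambda\tau=\text{const}+\sum_i\bigl(8\lambda^3\rho_i-12\lambda^3\tau_i\bigr)=\text{const}-4\lambda^3\sum_iD_i.$$
By Eq. (3), $D_i\ge-\pi_i$, where $\pi_i$ is the probability that three draws from the table lie in distinct rows. Equality holds exactly when any three occupied cells in distinct rows lie in distinct columns, in the opposite cyclic order.

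In that case no two rows share a column, so the table is a permutation reversing the cyclic order. As $a_i\ne b_i$, only the transpositions $(1\,3)$ and $(2\,4)$ have the required margins. Both attain equality, so there are exactly $2^n$ maximizers.

Relative to the diagonal table, these transpositions lower $\tau$ by $8a_ib_i+4a_i^2$ and $8a_ib_i+4b_i^2$, respectively. The maximizers thus have
$$\tau=t^*+\frac{\lambda^2}{K}\sum_i\pm k_i,\qquad t^*=1-\sum_jf_j^2-\sum_i(8a_ib_i+2a_i^2+2b_i^2).$$
The maximal value $R$ of $\rho-3\lambda\tau$ is rational and can be computed in polynomial time from any one of these tables. The pair $(t^*,R+3\lambda t^*)$ belongs to $\Omega(F,F)$ if and only if the partition instance has a solution. This proves NP-completeness.

For $k_i=2^i$, all signed sums are distinct. The supporting line $\rho-3\lambda\tau=R$ then meets the region in exactly $2^n$ points. ∎
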